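# A Note on Sharp Approximation Thresholds for the Unweighted Set Covering Problem Under Limited Communication

Claude

*Autonomous unpublished manuscript*

Suppose that the sets of an unweighted set covering problem on $N$ elements are divided among $p$ players, who have unlimited computing power but may exchange only polynomially many bits. The greedy heuristic gives a ratio of about $\ln N$, and Nisan showed that two players cannot do asymptotically better than $\frac12\log_2N$. We close this gap. For every fixed $p\ge2$ the best ratio is $(1+o(1))\ln N/\big(p\ln\frac p{p-1}\big)$. This is the leading term of Parekh's worst-case bound for the greedy heuristic when the optimal cover has $p$ sets.

For two players we also determine the cost of limiting the number of messages. With $r$ messages the best ratio is, up to an additive constant and a polylogarithmic change in $N$, the least $\rho$ with $\binom{2\rho}{\min\{r+1,\rho\}}\ge N$. This fixes the leading constant whenever $r$ grows faster than $\log\log N$. In particular, $(\frac12+o(1))\log_2N$ messages are necessary and sufficient for the optimal ratio, and any logarithmic ratio needs $\Omega(\log N)$ messages. Our protocols are deterministic, and the lower bounds hold for randomized protocols.

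**Keywords:** Set Covering Problem, Approximation Algorithms, Communication Complexity.

**AMS Subject Classification:** 68 Computer Science, 05 Combinatorics.

---

An instance of the unweighted set covering problem consists of a set $S$ of $N$ elements and a family $F$ of subsets whose union is $S$. We seek a smallest subfamily with union $S$, and denote its size by $K_o$. The heuristic *Greedy* repeatedly takes a set that covers the most uncovered elements.

In this note $F$ is divided among $p$ players, $2\le p\le N$. Everyone knows $S$, but each player sees only his own part of $F$, which may be exponentially large. The players write at most $N^\sigma$ bits on a common blackboard, and one of them then announces a cover. Local computation is free. Here $\sigma$ is an integer with $14\le\sigma\le N$, so a fixed $\sigma$ means polynomial communication. A randomized protocol may use public coins and fail with probability $1/3$. Throughout, $N$ exceeds a sufficiently large absolute constant, and we put $\tau=\sigma-7\ge\sigma/2$.

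Parekh [1] found the exact worst case of *Greedy* for every $N$ and $K_o$, and bounded it by
$$K_o+\log_{K_o/(K_o-1)}(N/K_o).\tag{1}$$
Over all $K_o$ its worst ratio is $\ln N-\ln\ln N+\Theta(1)$ [2], and no polynomial-time algorithm improves the leading term unless P = NP [3], [4]. Nisan [5] observed that the players can simulate *Greedy*, and proved that two players need superpolynomial communication for the ratio $(\frac12-\varepsilon)\log_2N$. This leaves the constant in front of $\ln N$ between $0.721$ and $1$.

Chakrabarti and Wirth [6] studied limited interaction. For semi-streaming algorithms with $P$ passes they placed the best ratio between $0.99N^{1/(P+1)}/(P+1)^2$ and $(P+1)N^{1/(P+1)}$. A logarithmic ratio therefore needs $\Omega(\log N/\log\log N)$ passes, and $O(\log N)$ passes suffice. They also adapted their lower bound to two players with few messages. Assadi and Sundaresan [7] recently gave space lower bounds for multi-pass streaming at all ratios from $\log N$ upward.

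Our starting point is that (1) has a better leading constant than $K_o\ln N$ when $K_o$ is small. If a player may offer a union of his sets as a single block, then the optimal cover always consists of at most $p$ blocks. Theorems 1 and 2 show that this observation gives the optimal protocol. Theorems 3–5 give the trade-off between ratio and messages for two players.

We borrow several ideas. Optimizing over each player's bundles is standard in combinatorial auctions [8], and finishing a greedy run by exhaustive search appears in [9]. The proof of Theorem 2 extends Nisan's reduction, using random partition systems as in [3]. Encoding pointer jumping on a tree as a covering problem is due to [6]. The recurrence behind Theorem 3 is a two-counter version of the one in the folklore egg-dropping puzzle.

Call a union of at most $k$ sets of one player a *$k$-block*. For $2\le K\le N$, write $K=K_1+\dots+K_p$ with nonnegative integers that differ by at most one. Let $\lambda=\lambda(K,p)$ be the unique positive solution of
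$$\sum_{i=1}^p\big(1-e^{-\lambda K_i}\big)=1.\tag{2}$$
Put $\kappa_p=1/\big(p\ln\frac p{p-1}\big)<1$.

**Lemma 1.**

(a) We have $1/\lambda\le\kappa_pK$, with equality if $p$ divides $K$. If $p\ge K$, then $\lambda=\ln\frac K{K-1}$.

(b) If $K_o\le K$ and $\emptyset\ne U\subseteq S$, then for some $1\le k\le K$ some $k$-block leaves at most $e^{-\lambda k}|U|$ elements of $U$ uncovered.

**Proof:** By concavity, (2) gives $1\le p(1-e^{-\lambda K/p})$, with equality if the $K_i$ are equal. If $p\ge K$, then (2) reads $K(1-e^{-\lambda})=1$. This proves (a).

For (b), let an optimal cover use $k_i$ sets of player $i$. The function $1-e^{-\lambda k}$ is increasing and concave in $k$, so
$$\sum_i(1-e^{-\lambda k_i})\le\sum_i(1-e^{-\lambda K_i})=1.$$
The optimal blocks together cover $U$. Hence one of them, with $k_i\ge1$, covers at least a fraction $1-e^{-\lambda k_i}$ of $U$. ∎

**Theorem 1.** There is a deterministic protocol that, for every $2\le K\le N$ and every instance with $K_o\le K$, returns a cover of size at most
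$$\frac1\lambda\max\Big\{0,\ \ln\frac N{K\sigma}\Big\}+4K.$$
It returns an optimal cover if $K_o=1$.

**Proof:** A player who holds $S$ says so. Otherwise the players run the following for each $K$ and keep the smallest cover found. The set of uncovered elements is $U$.

[i] While $|U|>K\tau$, each player writes down his best $k$-block for every $k\le K$. A block satisfying the conclusion of Lemma 1(b) is taken. If there is none, this value of $K$ is abandoned.

[ii] While some set covers more than $\tau$ elements of $U$, such a set is taken.

[iii] Each player writes down one set for every distinct nonempty intersection of his sets with $U$. A smallest cover of $U$ is taken.

Suppose that $K_o\le K$. Charge $k$ for each $k$-block in [i]. After a total charge of $c$ we have $|U|\le Ne^{-\lambda c}$, and the last block costs at most $K$. So [i] takes at most $\lambda^{-1}\max\{0,\ln(N/K\tau)\}+K$ sets. Steps [ii] and [iii] take at most $K$ sets each. Since $\tau\ge\sigma/2$ and $1/\lambda\le K$, the bound follows.

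A set is written with $N$ bits. Over all $K$, steps [i] and [ii] use $O(N^6)$ bits. In [iii] every intersection has at most $\tau$ elements, so each player writes at most $N^\tau$ sets for each $K$. The total is below $N^\sigma$. ∎

Both of our constructions use the following sampling fact.

**Lemma 2.** Let fewer than $M$ labelled random subsets of $S$ be generated, with the memberships of different elements chosen independently. Consider a fixed class of collections, each having at most $t$ of these sets, where $t\ge1$ and $M\ge2$. Suppose that each collection in the class misses each element with probability at least $\pi$. If $N\pi>8t\ln M$, then for some outcome every collection in the class misses more than $t$ elements.

**Proof:** There are at most $M^t$ collections. By the Chernoff bound, each misses at most $N\pi/2$ elements with probability at most $e^{-N\pi/8}<M^{-t}$. Finally, $N\pi/2>t$. ∎

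We also use the multiparty disjointness theorem [10]. Suppose that $q\ge2$ players hold subsets of $\{1,\dots,m\}$. Distinguishing pairwise disjoint subsets from subsets with a common element requires $\Omega(m/q^2)$ bits on the blackboard, even with randomization.

**Theorem 2.** Let $2\le K\le N$, and suppose that
$$t=\Big\lfloor\frac1\lambda\ln\frac N{20K\sigma\ln^2N}\Big\rfloor\ge1.$$
No randomized protocol distinguishes $K_o\le K$ from $K_o>t$ with $N^\sigma$ bits, and none returns a cover of size at most $t$ whenever $K_o\le K$.

**Proof:** Only the $q=\min\{p,K\}$ players with $K_i\ge1$ take part. Put $m=N^{\sigma+3}$ and $\alpha_i=1-e^{-\lambda K_i}$. By (2), the $\alpha_i$ sum to one. All random choices below are independent.

[i] For every element $e$ and player $i$, choose $h_i(e)$ uniformly from $\{1,\dots,K_i\}$.

[ii] For every element $e$ and index $z\le m$, choose a player $c_z(e)$, equal to $i$ with probability $\alpha_i$.

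[iii] Define $F_{z,i,h}=\{e:c_z(e)=i,\ h_i(e)=h\}$.

For each $z$, the $K$ sets with index $z$ partition $S$.

Call a collection *unmixed* if no index $z$ occurs in it with two different players. Consider an unmixed collection of at most $t$ sets, of which $n_i(h)$ have player $i$ and last subscript $h$. Given the $h_i(e)$, it misses $e$ with probability
$$\prod_i(1-\alpha_i)^{n_i(h_i(e))}=\exp\Big(-\lambda\sum_iK_i\,n_i(h_i(e))\Big).$$
The last sum has expectation $\sum_{i,h}n_i(h)\le t$. By Jensen's inequality, $e$ is missed with probability at least $\pi=e^{-\lambda t}$.

Take $M=Km+1$. Then $\ln M\le2\sigma\ln N$ and $t\le K\ln N$, so
$$N\pi\ge20K\sigma\ln^2N>8t\ln M.$$
By Lemma 2 we can fix the sets so that every unmixed collection of at most $t$ sets misses more than $t$ elements.

Given a disjointness input $X_1,\dots,X_q$, let player $i$ hold all $F_{z,i,h}$ with $z\in X_i$. One player also holds all singletons. If the $X_i$ have a common element, then $K_o\le K$. If they are pairwise disjoint, every collection of the sets $F_{z,i,h}$ that the players hold is unmixed, so $K_o>t$ even with the singletons. Either kind of protocol in the statement would therefore solve disjointness, which requires $\Omega(m/q^2)=\Omega(N^{\sigma+1})$ bits. ∎

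**Corollary 2.1.** Fix $p\ge2$ and $0\le\delta<1$, and let $\sigma=N^{\delta+o(1)}$. The best approximation ratio, deterministic or randomized, is
$$(1-\delta+o(1))\,\kappa_p\ln N.$$

**Proof:** Use Lemma 1(a), Theorem 1 with $K=K_o$, and Theorem 2 with $K=p$. ∎

Polynomial communication is the case $\delta=0$. Since $\kappa_2\ln N=\frac12\log_2N$, Nisan's lower bound is the true threshold for two players. For three players the constant is $\kappa_3=0.822\ldots$ For fixed $\sigma$ and $p\ge K_o\ge2$, Theorem 2 says that no protocol improves Parekh's guarantee (1) by more than $O(K_o\log\log N)$ sets.

Next we limit the interaction. There are now two players, Alice and Bob. They exchange $r\ge1$ alternating messages of total length at most $N^\sigma$, with Alice first. The receiver of the last message announces the cover. Define
$$\rho_r(n)=\min\Big\{\rho\in\{1,2,\dots\}:\binom{2\rho}{\min\{r+1,\rho\}}\ge n\Big\},\qquad L=(\log_2N)^5.$$

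The protocol rests on one observation. If no block of the speaker covers more than $g$ uncovered elements, then the listener has a block that leaves at most $g$ uncovered. Thus either the speaker makes good progress himself, or he can spend a message knowing that the listener will.

To set the dividing line between these choices, define for integers $a,b$ and $j\ge0$
$$H_j(a,b)=\sum_{y\ge0}\binom{a-y}{\lceil j/2\rceil}\binom{b-y}{\lfloor j/2\rfloor}.$$
A binomial coefficient is zero whenever its upper entry is smaller than its lower entry. In particular, $H_j(a,b)=0$ if $a<0$ or $b<0$.

**Lemma 3.**

(a) $H_0(a,b)=\max\{0,\min\{a,b\}+1\}$.

(b) $H_j(a,b)=H_j(a-1,b)+H_{j-1}(b,a-1)$ for $j\ge1$.

(c) $H_j(\rho,\rho)\ge\binom{2\rho}{j+1}\big/\big(2(j+1)\big)$ for $\rho\ge0$.

**Proof:** Part (a) counts the nonzero terms. For (b), apply Pascal's identity to the first factor, and use $\lceil j/2\rceil-1=\lfloor(j-1)/2\rfloor$ and $\lfloor j/2\rfloor=\lceil(j-1)/2\rceil$.

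For (c), the central term of $\binom{2x}j=\sum_{i=0}^j\binom xi\binom x{j-i}$ is the largest, by log-concavity. Hence
$$(j+1)H_j(\rho,\rho)\ge\sum_{x=0}^\rho\binom{2x}j\ge\frac12\sum_{z=0}^{2\rho}\binom zj=\frac12\binom{2\rho+1}{j+1}.\qquad∎$$

**Theorem 3.** There is a deterministic two-player protocol with $r$ messages and approximation ratio at most $\rho_r(NL/\sigma)+3$.

**Proof:** Put $n=NL/\sigma$ and $\rho=\rho_r(n)$, and note that $\rho\le N$. Let $i$ be the least positive integer with $\binom{2\rho}i\ge n$. Then $i\le\min\{r+1,\rho\}$. Also $2^{i-1}\le\binom{2\rho}{i-1}<n$, so $i\le2\log_2N$. By Lemma 3(c),
$$\tau H_{i-1}(\rho,\rho)\ge\frac{\tau n}{2i}\ge N.\tag{3}$$

Suppose first that the players know that an optimal cover has $k_A$ sets of Alice and $k_B$ sets of Bob. A block now means a $k_A$-block for Alice and a $k_B$-block for Bob. A player's best block is one that covers the most elements of $U$, and taking it deletes these elements from $U$. Each player has a counter: the current speaker's is $a$ and the listener's is $b$. Every message lists the sets taken so far and the current state.

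**Take-Or-Yield:**

```
begin
  U := S;  speaker := Alice;  a := ρ;  b := ρ;  j := i − 1;
  while U is nonempty and j ≥ 1 do
  begin
    g := number of elements of U in the speaker's best block;
    if |U| − g ≤ τ·H_j(a − 1, b) then
      begin  the speaker takes that block;  a := a − 1  end
    else
      begin
        the speaker yields by sending a message;
        the listener takes his own best block and becomes the speaker;
        (a, b, j) := (b, a − 1, j − 1)
      end
  end
end
```

There are at most $i-1\le r$ yields. Any remaining messages simply forward the result.

We claim that
$$|U|\le\tau H_j(a,b)\tag{4}$$
holds before and after every iteration. It holds initially by (3), and the first branch preserves it by its own test. In the second branch, Lemma 3(b) gives
$$g<|U|-\tau H_j(a-1,b)\le\tau H_{j-1}(b,a-1).$$
The speaker's part of the optimal cover contains at most $g$ elements of $U$. The listener's part contains all the others. So the listener's best block leaves at most $g$ elements, and (4) holds for the new state.

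By (4), both counters are nonnegative before every iteration. Let $x\ge-1$ be the smaller of their final values. Each iteration decreases the counter of its speaker, so each player is the speaker in at most $\rho-x$ iterations. The players' numbers of yields differ by at most one. Hence each player takes at most $\rho-x+1$ blocks, and all blocks together contain at most $(\rho-x+1)K_o$ sets.

At termination either $U$ is empty or $j=0$. In both cases $|U|\le\tau(x+1)$, by (4) and Lemma 3(a).

To cover what remains, each player adds a list to his first message. For every nonempty subset of at most $\tau$ elements that lies in one of his sets, the list gives one such set. The announcer has his own family and the other player's list.

Assign each element of $U$ to an optimal set containing it, and cut the resulting classes into pieces of at most $\tau$ elements. This requires at most
$$|U|/\tau+K_o\le x+1+K_o\le(x+2)K_o$$
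pieces, and each piece lies in a set known to the announcer. He finds a cover of $U$ at least this good by exhaustive search. The total is at most $(\rho+3)K_o$ sets.

Finally, the players run all guesses $0\le k_A,k_B\le N$ in parallel within the same messages. They abandon a run if (4) fails, and announce the best cover. The runs use $O(N^5)$ bits and the lists use $O(N^{\tau+1})$ bits, which together is below $N^\sigma$. ∎

The matching instances encode pointer jumping. Take a complete $m$-ary tree of depth $r$. Bob owns the nodes of even depth, including the root, and Alice owns the others. Each internal node carries a pointer to one of its children, and each leaf carries a bit. A player sees only the data at his own nodes. The pointers lead from the root to a leaf $z^*$, and the task is to report its bit.

The next lemma is standard round elimination [11], [12]. We include the proof.

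**Lemma 4.** If a randomized protocol solves this task with $r$ messages of at most $C$ bits each, Alice speaking first, then $C+1\ge m/(18r^2)$.

**Proof:** Use uniformly random inputs, and fix the coins so that the error is at most $1/3$. Let $X_1,\dots,X_m$ be Alice's inputs in the subtrees of the root, and let $W$ be her first message. The $X_u$ are independent, so their mutual informations with $W$ sum to at most $C+1$. By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(X_u,W)$ and the product of its marginals is at most
$$\eta=\sqrt{(C+1)/(2m)}$$
on average over $u$.

Given an instance of depth $r-1$, the players publicly choose a uniform root pointer $u$ and, independently, a message $W$ from its marginal law. They place their instance in subtree $u$. Alice samples her other inputs conditionally on $X_u$ and $W$, or arbitrarily if these are incompatible. Bob samples his other inputs uniformly. They continue the protocol from its second message.

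This removes one level and one message, exchanges the players' roles, and increases the error by at most $\eta$. Fix the new coins and repeat. After $r$ steps, a player must guess a uniform bit owned by the other with no communication. Therefore $1/3+r\eta\ge1/2$. ∎

**Theorem 4.** Let $\rho=\rho_r(N/(\sigma L))-1$, and suppose that $\rho\ge1$. No randomized two-player protocol with $r$ messages distinguishes $K_o\le2$ from $K_o>2\rho$. In particular, none has approximation ratio $\rho$.

**Proof:** Put $t=2\rho$. By the definition of $\rho_r$,
$$2^{\min\{r+1,\rho\}}\le\binom t{\min\{r+1,\rho\}}<\frac N{\sigma L}.\tag{5}$$

If $r\ge\rho$, then $\rho\le\log_2N$ and
$$2^t\le(t+1)\binom t\rho\le\frac N{40\sigma\ln^2N}.$$
The result then follows from Theorem 2 with $p=K=2$.

So assume that $r<\rho$. By (5), $r\le\log_2N$. Put
$$m=N^{\sigma+1},\qquad\alpha=\frac rt<\frac12,\qquad\theta=\frac\alpha{1-\alpha}<1.$$
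We build the instance on the $m$-ary tree of depth $r$. All random choices are independent, and they are made afresh for each element $e$.

[i] Declare each non-root node *open* with probability $\theta$, and *closed* otherwise. At each leaf, toss a coin that names the leaf's owner with probability $1-\alpha$ and the other player with probability $\alpha$.

[ii] For each leaf $z$, partition $S$ into a part for Alice and a part for Bob. To place $e$, walk from the root toward $z$. If the walk meets a closed node, give $e$ to the owner of the parent of the first such node. Otherwise give $e$ to the player named by the coin at $z$.

[iii] Given a pointer jumping input, a player holds his part for $z$ if two conditions are met. The path to $z$ must follow his pointer at every internal node of his that it visits. If he owns $z$, its bit must also be $1$. In addition, Alice holds all singletons.

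If the bit at $z^*$ is $1$, both parts for $z^*$ are held, and $K_o\le2$.

We now bound how much the other parts can cover. Fix an input and an element $e$. Say that $e$ *reaches* a node if every non-root node on the path to it, including the node itself, is open.

*Claim.* Consider $j\ge1$ parts held by one player, belonging to leaves in the subtree of a node $w$. Given that $e$ reaches $w$, they all miss $e$ with probability at least

(a) $(1-\alpha)^j$, if the player does not own $w$;

(b) $\alpha(1-\alpha)^{j-1}$, if he owns $w$.

We use induction on the height of $w$. At a leaf, $j=1$ and both statements describe the coin.

Let $w$ be internal. In case (b), all $j$ leaves lie under the child to which $w$ points. That child is open with probability $\theta$, and the player does not own it. By (a), the probability is at least $\theta(1-\alpha)^j=\alpha(1-\alpha)^{j-1}$.

In case (a), group the leaves by the children of $w$, all of which the player owns. Consider a child with $j'\ge1$ of the leaves. If it is closed, then $e$ goes to the other player at all these leaves. If it is open, (b) applies. So this group misses $e$ with probability at least
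$$1-\theta+\theta\alpha(1-\alpha)^{j'-1}\ge(1-\theta+\theta\alpha)(1-\alpha)^{j'-1}=(1-\alpha)^{j'}.\tag{6}$$
Different children are independent, and multiplying proves the Claim.

Now suppose that the bit at $z^*$ is $0$, and take any collection of at most $t$ held parts. Condition on $e$ reaching $z^*$, which has probability $\theta^r$. The owner of $z^*$ does not hold his part for it. The other part for $z^*$ misses $e$ with probability $1-\alpha$.

Every other part in the collection belongs to a leaf whose path leaves the path to $z^*$ at some node $v$, through a child $w$ to which $v$ does not point. The owner of $v$ cannot hold such a part. So all parts in the subtree of $w$ are held by the owner of $w$, and (6) applies to them. These subtrees are disjoint, and their random choices are independent of each other and of the coin at $z^*$. Hence the whole collection misses $e$ with probability at least
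$$\pi=\theta^r(1-\alpha)^t=\alpha^r(1-\alpha)^{t-r}.$$

A binomial variable with parameters $t$ and $\alpha$ has mean and mode $r$. By Markov's inequality it lies in $\{0,\dots,2r-1\}$ with probability at least $1/2$. Therefore $\binom tr\pi\ge1/(4r)$.

Apply Lemma 2 to the class of all collections of at most $t$ parts that are held under some input with answer $0$. Here $M=2m^r+1$, so $\ln M\le2r\sigma\ln N$. Since $r<t/2$, we have $t\binom tr\le2(r+1)\binom t{r+1}\le4r\binom t{r+1}$. Thus, by (5),
$$\frac{8t\ln M}\pi\le256\,r^3\sigma\binom t{r+1}\ln N<N.$$
We can therefore fix the partitions so that every input with answer $0$ gives $K_o>t$, even with the singletons.

A protocol distinguishing the two cases would solve pointer jumping. By Lemma 4 it needs at least $N^{\sigma+1}/(18r^2)-1>N^\sigma$ bits. ∎

Let $R$ be the best ratio for two players with $r$ messages and $N^\sigma$ bits. For deterministic and randomized protocols alike, Theorems 3 and 4 give
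$$\rho_r\Big(\frac N{\sigma L}\Big)-1\ \le\ R\ \le\ \rho_r\Big(\frac{NL}\sigma\Big)+3.\tag{7}$$
We now put this in closed form. Let $h$ be the binary entropy function.

**Theorem 5.** Fix $\sigma$, and let $N\to\infty$.

(a) If $r/\log\log N\to\infty$ and $r/\log N\to0$, then
$$R=(1+o(1))\,\frac r{2e}\,N^{1/(r+1)}.$$

(b) If $r=(\gamma+o(1))\log_2N$ with $0<\gamma<\frac12$, then $R=(x_\gamma+o(1))\log_2N$, where $x_\gamma>\frac12$ solves
$$2x\,h\Big(\frac\gamma{2x}\Big)=1.$$
Moreover, $x_\gamma\to\infty$ as $\gamma\to0$.

(c) If $r\ge(\frac12-o(1))\log_2N$, then $R=(\frac12+o(1))\log_2N$.

**Proof:** Let $n$ be either argument of $\rho_r$ in (7), so that $\ln n=\ln N+O(\ln\ln N)$.

For (a), put $i=r+1$. Every binomial coefficient with upper entry $2\rho$ is at most $4^\rho$, so $\rho_r(n)\ge\frac12\log_2n>i$. For $\rho\ge i$,
$$\frac{(2\rho-i)^i}{i!}\le\binom{2\rho}i\le\frac{(2\rho)^i}{i!}.$$
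Hence $2\rho_r(n)=(i!\,n)^{1/i}+O(i)$. The hypotheses give $(i!)^{1/i}\sim r/e$ and $n^{1/i}\sim N^{1/i}\to\infty$, which proves (a).

For (b), use $\log_2\binom ti=t\,h(i/t)+O(\log t)$. When $\rho\sim x\log_2N$, the binary logarithm of the coefficient defining $\rho_r$ is $(\varphi(x)+o(1))\log_2N$, where
$$\varphi(x)=2x\,h\Big(\frac{\min\{\gamma,x\}}{2x}\Big).$$
This function is continuous and increases strictly from $0$ to $\infty$. For $\gamma<\frac12$ we have $\varphi(\frac12)=h(\gamma)<1$, so the solution of $\varphi(x)=1$ exceeds $\frac12$. For each fixed $x$, $\varphi(x)\to0$ as $\gamma\to0$. This proves (b).

The same calculation with $\gamma=\frac12$ gives $x=\frac12$. Extra messages cannot increase $R$, so the upper bound in (c) follows. The lower bound is Corollary 2.1. ∎

Finally, we apply the lower bound to streams. Here the sets arrive one at a time, and the algorithm may make several passes over them.

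**Corollary 5.1.** A randomized streaming algorithm with $N^{O(1)}$ bits of memory needs $\Omega(\log N)$ passes to approximate $K_o$ within a factor $O(\log N)$. This holds for streams of $N^{O(\log N)}$ sets.

**Proof:** Place Alice's sets before Bob's. By exchanging the contents of the memory, they simulate $P$ passes with $2P-1$ messages. If $P=O(\log N)$, the communication is at most $N^\sigma$ for a fixed $\sigma$.

Choose $\gamma$ so small that $x_\gamma$ exceeds the constant in the claimed ratio. Theorem 4 and the calculation in Theorem 5(b) then rule out $2P-1\le\gamma\log_2N$. The instances used have at most $2N^{(\sigma+1)r}+N$ sets, with $r=O(\log N)$. ∎

Thus the $O(\log N)$ passes of the algorithm in [6] are optimal when the number of sets may be quasi-polynomial. We do not claim this for polynomially many sets. Two other cases remain open. For fixed $\sigma$ and $r=O(\log\log N)$, the bounds in (7) agree only up to a factor $(\log N)^{O(1/r)}$. For three or more players, we have found the threshold only when the number of messages is unrestricted.
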